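# On the Arithmetical Complexity of Uniform Learning with Free Hypothesis Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

A uniform learner receives a description of a class of recursive functions and has to identify the members of that class. In Zilles' model every description may have its own hypothesis space, which need only exist. A set of descriptions of learnable classes is called suitable if one learner copes with all of them.

We prove that suitability of recursively enumerable description sets for learning in the limit is $\Sigma_6$-complete. This remains true if each described class is promised to be learnable and its members are promised to differ in their first value. Thus the known characterization of suitability cannot be replaced by any $\Pi_6$ condition. If, however, each class is learnable with a bounded number of mind changes, then uniform learning in the limit amounts to telling the members of each class apart in the limit.

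We determine the exact complexity for every admissible pair of Zilles' inference criteria. Apart from one trivial pair, the problem is $\Sigma_6$-complete, $\Pi_6$-complete or $\Pi_5$-complete. Finally we determine the oracles that compute, for every suitable set, a total function selecting the hypothesis spaces. They are those computing $\emptyset^{(4)}$ for learning in the limit and those computing $\emptyset^{(5)}$ for behaviourally correct learning.

# Contents

1. Introduction
2. Preliminaries
3. The Decision Problem of Suitability
4. Suitability by Separation
5. A Lower Bound for Uniform Learning in the Limit
6. Lower Bounds Obtained from Single Cores
7. The Complexity of Interpretation Functions

# 1 Introduction

Suppose a friend owns a collection of infinite number sequences, no two of which begin with the same number. She picks one and starts reading it aloud:

```
7,0,0,4,1,0,0,0,...
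```

After the first number you may interrupt her and answer "the one beginning with 7". Have you learned the sequence? If the collection is finite and its sequences are computable, some finite table turns every such answer into a program. If the collection is infinite, there may be no effective translation at all. Then you can tell the sequences apart, but your answers do not identify them.

In Gold's model [Go67] a learner reads the values of a recursive function and must converge to an index of it in a hypothesis space, i.e. in a partial-recursive numbering. Uniform learning, studied by Jantke [Ja79] and by Osherson, Stob and Weinstein [OSW88], asks for one program solving many such problems from their descriptions. Zilles [Zi00, Zi01a] allowed the hypothesis space to depend on the description in an arbitrary way. Her definition involves two inference criteria. Each described class has to be learnable according to a criterion $I$, and the uniform learner has to meet a criterion $I'$. A set of descriptions for which this is possible is called *suitable* for $(I,I')$.

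Zilles asked which properties characterize the suitable sets. For behaviourally correct learning she showed that learnability of the single classes is enough. For learning in the limit she showed that it is not, because no learner can tell apart the members of all classes with at most two elements. She then characterized suitability for learning in the limit by a condition of the form

> there is a program such that for every description there is a numbering such that …

(Theorems 5.3, 5.6 and 5.10 in [Zi00]), leaving open the cases of consistent and of total intermediate hypotheses. Later work compares the criteria on finite classes [Zi01b] and treats unions of description sets [Zi02]. These results suggest a question. Is the inability to tell two functions apart the only obstacle, or is the inner quantifier over numberings really needed?

The arithmetical hierarchy makes the question precise. Klette [Kl76] and Brandt [Br86] studied the index sets of single learnable classes. Closest to our subject is the work of Beros [Be14] on deciding whether one uniformly r.e. family of languages is learnable. He obtained $\Sigma_4$-completeness for learning in the limit and $\Sigma_5$-completeness for behaviourally correct and for anomalous learning. Teaching models are classified in [BGZ16]. To our knowledge, the decision problem for Zilles' model has not been classified.

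The present paper gives this classification, which is stated in Section 3. In Section 4 we show that telling functions apart does suffice for uniform learning in the limit, provided that each class is learnable with a bounded number of mind changes. If each class is learnable without mind changes, total intermediate hypotheses can be achieved as well. Section 5 contains our main result. For all other admissible pairs in which $I'$ demands convergence, suitability of r.e. description sets is $\Sigma_6$-complete, even if every class is like the collection of your friend. So for these pairs the inner quantifier is needed. Section 6 completes the classification; in particular, suitability for behaviourally correct learning is $\Pi_6$-complete. Section 7 determines how hard it is to find the hypothesis spaces.

# 2 Preliminaries

We mostly use the notation of [Zi00]. For recursion theory see [Ro87].

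## 2.1 Notation

$\mathcal P^n$ and $\mathcal R^n$ are the sets of partial-recursive and of total recursive functions of $n$ variables; the superscript 1 is omitted. A *segment* is a non-empty finite sequence of numbers, identified with its code. We write $|\alpha|$ for its length, $\sqsubseteq$ for the prefix relation, and $f[n]$ for $(f(0),\dots,f(n))$. The functions $\alpha0^\infty$ are said to have *finite support*, and $Z$ denotes the class of all of them. Tuples are coded bijectively by $\langle\cdot\rangle$.

Fix acceptable numberings $(\tau_i)$ of $\mathcal P$ and $(\varphi^b)$ of $\mathcal P^2$, and let $W_e$ be the domain of $\tau_e$. For $\psi\in\mathcal P^2$ put $\psi_i=\lambda x.\psi(i,x)$. The number $b$ *describes* the *recursive core*
$$\mathcal R_b=\mathcal R\cap\{\varphi^b_i\mid i\in\mathbb N\}.$$

$\Sigma_n$ and $\Pi_n$ are the arithmetical classes, and completeness refers to many-one reductions. We use Post's theorem and the $\Sigma_3$-completeness of $\{e\mid W_e\text{ is cofinite}\}$.

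A predicate $Q(\bar x,u)$ is *monotone* if $Q(\bar x,u)$ implies $Q(\bar x,u+1)$. Since $\Pi_n$ is closed under bounded quantification, every $\Sigma_{n+1}$ predicate has the form $\exists u\,Q(\bar x,u)$ with a monotone $Q\in\Pi_n$.

## 2.2 Inference Criteria and Uniform Learning

A *strategy* $T$ is a partial-recursive function on segments. It *converges on $f$ to* $j\in\mathbb N$ if all values $T(f[n])$ are defined and almost all of them equal $j$.

**Definition 2.1 (Inference Criteria)** *Let $f\in\mathcal R$ and $\psi\in\mathcal P^2$, and let $T$ be defined on all $f[n]$. Then $T$ identifies $f$ with respect to $\psi$ according to*

- *EX, if $T$ converges on $f$ to some $j$ with $\psi_j=f$;*
- *$\mathrm{EX}_m$, if in addition $T$ changes its hypothesis at most $m$ times, where an initial block of outputs "?" is allowed and is not counted;*
- *CONS, if EX is met and $\psi_{T(f[n])}$ agrees with $f$ on $0,\dots,n$ for all $n$;*
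- *TOTAL, if EX is met and all $\psi_{T(f[n])}$ are total;*
- *CONS-TOTAL, if both CONS and TOTAL are met;*
- *BC, if $\psi_{T(f[n])}=f$ for almost all $n$;*
- *$\mathrm{BC}^*$, if $\psi_{T(f[n])}$ is a finite variant of $f$ for almost all $n$.*

*For such a criterion $I$ we write $U\in I_\psi(T)$ if all $f\in U$ are identified in this way. We write $U\in I$ if this holds for some $\psi$ and $T$.*

The learnable classes are related as follows (see [Ba74, CS83] and Theorem 2.9 in [Zi00]):
$$\mathrm{EX}_0\subset\mathrm{TOTAL}=\text{CONS-TOTAL}\subset\mathrm{CONS}\subset\mathrm{EX}\subset\mathrm{BC}\subset\mathrm{BC}^*=\wp\mathcal R .$$
Furthermore $\mathrm{EX}_m\subset\mathrm{EX}_{m+1}\subset\mathrm{EX}$, and for $m\ge1$ the class $\mathrm{EX}_m$ is incomparable with TOTAL and with CONS. A pair $(I,I')$ of criteria is *admissible* if $I\subseteq I'$. We regard TOTAL and CONS-TOTAL as different criteria, although they yield the same learnable classes.

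Gold's identification by enumeration [Go67] gives
$$Z\cup G\in\text{CONS-TOTAL}\quad\text{for every finite }G\subseteq\mathcal R. \tag{1}$$

A *uniform strategy* is a function $S\in\mathcal P^2$, and $S_b$ denotes $\lambda\alpha.S(b,\alpha)$. Let $(T^i)$ and $(S^u)$ be acceptable lists of all strategies and of all uniform strategies. The output "?" is available only when a criterion $\mathrm{EX}_m$ is under discussion.

**Definition 2.2 (Suitability, [Zi00])** *Let $(I,I')$ be admissible. A set $B\subseteq\mathbb N$ belongs to $\mathrm{suit}(I,I')$ if $\mathcal R_b\in I$ for all $b\in B$ and*
$$\exists S\in\mathcal P^2\ \forall b\in B\ \exists\psi\in\mathcal P^2\ [\mathcal R_b\in I'_\psi(S_b)].$$

We need one result on this notion, namely Theorem 5.2 together with Corollary 5.4 of [Zi00].

**Theorem 2.1 ([Zi00])** *Let $(I,I')$ be admissible with $I'\in\{\mathrm{BC},\mathrm{BC}^*\}$. Then $B\in\mathrm{suit}(I,I')$ if and only if $\mathcal R_b\in I$ for all $b\in B$.*

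# 3 The Decision Problem of Suitability

## 3.1 The Classification

**Definition 3.1 (Index Sets, Mild and Hard Pairs)** *For an admissible pair let*
$$\mathrm{Suit}(I,I')=\{e\mid W_e\in\mathrm{suit}(I,I')\}.$$
*The pair $(\mathrm{EX}_0,\mathrm{TOTAL})$ and the pairs $(\mathrm{EX}_m,\mathrm{EX})$, $m\in\mathbb N$, are called mild. All other admissible pairs with $I'\subseteq\mathrm{EX}$ are called hard.*

By the inclusions in Section 2.2 there are three types of hard pairs:

- *Type 1:* $I\subseteq I'$, and both are among CONS-TOTAL, TOTAL, CONS and EX.
- *Type 2:* $I=\mathrm{EX}_0$, and $I'$ is CONS or CONS-TOTAL.
- *Type 3:* $I=\mathrm{EX}_m$ and $I'=\mathrm{EX}_n$ with $m\le n$.

**Theorem 3.1** *The index sets of the admissible pairs have the following complexity.*

| Pair $(I,I')$ | $\mathrm{Suit}(I,I')$ |
|---|---|
| hard, for example $(\mathrm{EX},\mathrm{EX})$ | $\Sigma_6$-complete |
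| mild | $\Pi_5$-complete |
| $I\subseteq\mathrm{EX}$ and $I'\in\{\mathrm{BC},\mathrm{BC}^*\}$ | $\Pi_5$-complete |
| $I=\mathrm{BC}$ | $\Pi_6$-complete |
| $I=\mathrm{BC}^*$ | equal to $\mathbb N$ |

The proof will be finished in Section 6. The question from the introduction can also be put without reference to complexity.

**Definition 3.2 (Pairwise Suitability)** *$B$ is pairwise suitable for $(I,I')$ if $\mathcal R_b\in I$ for all $b\in B$ and*
$$\exists S\in\mathcal P^2\ \forall b\in B\ \forall f,g\in\mathcal R_b\ \exists\psi\in\mathcal P^2\ [\{f,g\}\in I'_\psi(S_b)].$$

Corollary 5.3 will show that this condition is weaker than suitability exactly for the hard pairs.

## 3.2 Basic Results

We begin with the upper bounds.

**Lemma 3.2** *The predicate $\mathcal R_b\in I_{\varphi^l}(T^i)$ of $b,i,l$ is $\Pi_3$ for $I\subseteq\mathrm{EX}$ and $\Pi_4$ for $I=\mathrm{BC}$. Consequently:*

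1. *The predicate $\forall b\in W_e\,[\mathcal R_b\in I]$ is $\Pi_5$ for $I\subseteq\mathrm{EX}$ and $\Pi_6$ for $I=\mathrm{BC}$.*
2. *$\mathrm{Suit}(I,I')\in\Sigma_6$ whenever $I\subseteq I'\subseteq\mathrm{EX}$.*

**Proof:** Put $f=\varphi^b_j$. The oracle $\emptyset''$ decides successively whether $f$ is total, whether $T^i$ is defined on all $f[n]$, and whether it converges on $f$. If so, the oracle finds the limit and tests its correctness. Consistency, totality and a mind change bound are $\Pi_2$ conditions.

So for $I\subseteq\mathrm{EX}$ the statement "$f$ is not total or is identified" is recursive in $\emptyset''$. For BC this statement is $\Sigma_3$. Quantifying over $j$ gives the first assertion. The other two follow by counting the remaining quantifiers.

*qed Lemma 3.2*

If one hypothesis space is fixed for all descriptions and $I=I'\subseteq\mathrm{EX}$, the same count gives $\Sigma_4$. So the two further levels in Theorem 3.1 are due to the free choice of hypothesis spaces.

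Call a class *labelled* if distinct members have distinct values at 0.

**Lemma 3.3** *The strategy $f[n]\mapsto f(0)$ identifies every finite labelled class $U\subseteq\mathcal R$ according to every criterion, with respect to a hypothesis space depending on $U$.*

**Proof:** Let $\psi_c$ be the member of $U$ with first value $c$ if there is one, and $0^\infty$ otherwise. As $U$ is finite, $\psi$ is recursive. On members of $U$ the first hypothesis is correct and is never changed.

*qed Lemma 3.3*

The next lemma allows us to define cores by enumerating programs with oracle $\emptyset''$. The enumeration may even use the descriptions being defined. The proof combines a standard representation of $\Sigma_3$ sets with self-reference as in Case's operator recursion theorem [Ca74].

**Lemma 3.4** *For every $\Sigma_3$ set $X\subseteq\mathbb N^3$ there is a number $p$ such that $d=\tau_p$ is total and strictly increasing, and*
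$$\mathcal R_{d(z)}=\mathcal R\cap\{\tau_i\mid(p,z,i)\in X\}\quad\text{for all }z.$$

**Proof:** Write $(p,z,i)\in X$ as $\exists y\,\forall t\,\exists w\ H(p,z,i,y,t,w)$ with $H$ recursive. Define
$$\chi^{p,z}_{\langle i,y\rangle}(t)=\begin{cases}\tau_i(t)&\text{if }\exists w\ H(p,z,i,y,t,w),\\ \uparrow&\text{otherwise.}\end{cases}$$
The total functions in the numbering $\chi^{p,z}$ are exactly the total $\tau_i$ with $(p,z,i)\in X$. The $s$-$m$-$n$ theorem and padding provide $s\in\mathcal R^2$, strictly increasing in its second argument, with $\varphi^{s(p,z)}=\chi^{p,z}$. By the recursion theorem choose $p$ with $\tau_p=\lambda z.s(p,z)$.

*qed Lemma 3.4*

# 4 Suitability by Separation

The following condition does not mention hypothesis spaces. It is clearly necessary for uniform learning in the limit.

**Definition 4.1 (Separable Description Sets)** *$B\subseteq\mathbb N$ is separable if there is an $S\in\mathcal P^2$ such that, for each $b\in B$, the strategy $S_b$ converges on every member of $\mathcal R_b$ and has distinct limits on distinct members.*

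To make the condition sufficient, we read a limit $i$ as an instruction to run the strategies number $0,\dots,i$ of a fixed list. Because limits are distinct, only finitely many members of a core get an instruction which omits the right strategy. These members can be built into the hypothesis space.

**Theorem 4.1** *Let $B$ be separable, and assume that each $\mathcal R_b$ with $b\in B$ belongs to $\mathrm{EX}_m$ for some $m$, which may depend on $b$. Then $B\in\mathrm{suit}(\mathrm{EX},\mathrm{EX})$. If all these cores belong to $\mathrm{EX}_0$, then $B\in\mathrm{suit}(\mathrm{EX}_0,\mathrm{TOTAL})$.*

**Proof:** For $j=\langle t,m\rangle$ define a total strategy $N_j$ by the following instructions.

> On input $\alpha$ run $T^t$ for $|\alpha|$ steps on each initial segment of $\alpha$, in order of length. List the outputs preceding the first computation which has not halted. Delete all signs "?" and then all immediate repetitions. Keep at most the first $m+1$ entries. Return the last entry kept, or "?" if there is none.

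When $\alpha$ is extended, the list is extended or stays the same. Hence the outputs of $N_j$ are eventually constant on every function. Moreover, $N_j$ identifies according to $\mathrm{EX}_m$ every function which $T^t$ identifies according to $\mathrm{EX}_m$, in the same hypothesis space.

Let $S$ witness separability. Our new strategy returns the code of a tuple:
$$S'(b,\alpha)=(i,N_0(\alpha),\dots,N_i(\alpha)),\quad\text{where }i=S(b,\alpha).$$
Fix $b\in B$. Choose $t,m,\eta$ with $\mathcal R_b\in(\mathrm{EX}_m)_\eta(T^t)$ and put $j=\langle t,m\rangle$. Define
$$\psi_{(i,a_0,\dots,a_i)}=\begin{cases}\eta_{a_j}&\text{if }i\ge j\text{ and }a_j\ne\ ?,\\ f&\text{if }i<j,\ f\in\mathcal R_b\text{ and }S_b\text{ converges on }f\text{ to }i,\\ 0^\infty&\text{otherwise.}\end{cases}$$
Numbers not coding such a tuple also denote $0^\infty$. By separability the second case is unambiguous and involves at most $j$ functions. Thus $\psi\in\mathcal P^2$.

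Let $f\in\mathcal R_b$, and let $i$ be the limit of $S_b$ on $f$. Each of $N_0,\dots,N_i$ is eventually constant on $f$, so $S'_b$ converges. Its limit is a $\psi$-index of $f$, by the first case if $i\ge j$ and by the second case if $i<j$.

If $m=0$, every output of $N_j$ on $f$ is either "?" or an $\eta$-index of $f$. Then all hypotheses of $S'_b$ on $f$ denote total functions.

*qed Theorem 4.1*

**Corollary 4.2** *Let $(I,I')$ be mild. Then $B\in\mathrm{suit}(I,I')$ if and only if $B$ is separable and $\mathcal R_b\in I$ for all $b\in B$. In particular $\mathrm{Suit}(I,I')\in\Pi_5$.*

**Proof:** The equivalence follows from Theorem 4.1. Separability of $W_e$ says that some $S^u$ passes a test for all $b\in W_e$ and all pairs of $\varphi^b$-indices. This test is recursive in $\emptyset''$, so separability is $\Sigma_4$. Now apply Lemma 3.2.

*qed Corollary 4.2*

Hence $\mathrm{suit}(\mathrm{EX}_0,\mathrm{TOTAL})=\mathrm{suit}(\mathrm{EX}_0,\mathrm{EX})$. For $I=\mathrm{EX}_0$ this supplies the characterization for TOTAL which is missing in [Zi00].

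# 5 A Lower Bound for Uniform Learning in the Limit

Descriptions of labelled cores are trivially separable. Nevertheless they exhibit the full complexity of suitability for every hard pair.

**Theorem 5.1** *Let $(I,I')$ be a hard pair and let $P\in\Sigma_6$. There are uniformly recursive sets $B_x$, $x\in\mathbb N$, such that*

1. *for every $b\in B_x$ the core $\mathcal R_b$ is labelled and belongs to $I$,*
2. *$B_x\in\mathrm{suit}(I,I')$ if and only if $x\in P$.*

The idea is to match the three outer quantifiers of $P$ with strategies, descriptions and hypothesis spaces. Against each uniform strategy we build one learnable class and distribute its members over infinitely many cores. A core receives functions refuting more and more hypothesis spaces, until a witness for the third quantifier is reached. If $x\in P$, the cores built against almost all strategies are finite. The finitely many other strategies are treated separately, a device also used in [Be14]. The locking segments below go back to [BB75].

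**Proof:** Applying the normal form from Section 2.1 twice, write
$$x\in P\iff\exists u\,\forall v\,\exists k\ Q(x,u,v,k).$$
Here $Q\in\Pi_3$ is monotone in $k$, and the predicate $\forall v\,\exists k\,Q(x,u,v,k)$ is monotone in $u$.

We shall enumerate the cores $\mathcal R_{d(\langle x,u,v\rangle)}$ with oracle $\emptyset''$, where $d$ is provided by Lemma 3.4. Put
$$B_x=\{d(\langle x,u,v\rangle)\mid u,v\in\mathbb N\}.$$
These sets are uniformly recursive because $d$ is strictly increasing.

Fix $x$ and $u$, and abbreviate $b_v=d(\langle x,u,v\rangle)$. A *$c$-segment* is a segment with first entry $c$. Combine the strategies $S^u_{b_v}$ into one strategy $T$ by
$$T(\alpha)=S^u(b_v,\alpha)\quad\text{for every }\langle v,k\rangle\text{-segment }\alpha.$$

The construction runs through steps $c=0,1,2,\dots$. Step $c=\langle v,k\rangle$ ends with one of two outcomes.

- **Failure:** a program for some $g\in\mathcal R$ with $g(0)=c$, such that $T$ does not $I'$-identify $g$ with respect to any hypothesis space.
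- **Commitment:** a $c$-segment $\sigma_c$ with $T(\sigma_c)\in\mathbb N$, such that for all $a\le k+1$ and all $\psi\in\mathcal P^2$
$$\{\sigma_c\,a\,0^\infty\}\in I'_\psi(T)\ \Longrightarrow\ \psi_{T(\sigma_c)}(|\sigma_c|)=a. \tag{2}$$

**Step $c=\langle v,k\rangle$.** Ask the oracle whether $T$ is undefined on some $c$-segment $\alpha$. If so, find one and report failure with $g=\alpha0^\infty$. Otherwise proceed according to the type of $(I,I')$.

*Type 1.* Call $\sigma$ *locking* if $T(\sigma')=T(\sigma)$ for all $\sigma'\sqsupseteq\sigma$. Search simultaneously for

- a locking $c$-segment, and
- a program for a total function $g$ with $g(0)=c$ on which $T$ does not converge.

The oracle can test both properties. One of the searches succeeds: if there is no locking $c$-segment, then repeatedly searching for an extension with a new hypothesis defines such a recursive $g$. Report whichever is found first. A locking segment satisfies (2), because it determines the final hypothesis.

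*Type 2.* Ask whether some $c$-segment $\sigma$ satisfies $T(\sigma a)=T(\sigma)$ for all $a\le k+1$. If so, let $\sigma_c$ be the one with the least code. Then (2) holds, since $T(\sigma_c a)$ has to be consistent with $\sigma_c a$. If not, each $c$-segment has an extension by one value which changes the hypothesis. Always appending the least such value defines a recursive $g$ on which $T$ does not converge. Report failure with this $g$.

*Type 3,* with $I'=\mathrm{EX}_n$. Call a segment $\alpha$ *regular* if $T$ is defined on all its initial segments and the outputs consist of a possibly empty block of signs "?", followed by at most $n+1$ maximal blocks of equal numbers. The number of these numerical blocks is the *rank* of $\alpha$. For every $c$, let $r_c$ be the largest rank of a regular $c$-segment, or 0 if there is none. The predicate $r_c\ge j$ is $\Sigma_1$.

If some $c$-segment $\alpha$ is not regular, report failure with $\alpha0^\infty$. If all are regular and $r_c=0$, report failure with $c0^\infty$. Otherwise choose a $c$-segment $\sigma_c$ of rank $r_c$ whose proper initial segments have smaller rank. By maximality of $r_c$ it is locking, so (2) holds.

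**End of Step $c$.**

After a commitment, let $a_c$ be the least number different from all defined values
$$\varphi^l_{T(\sigma_c)}(|\sigma_c|),\qquad l\le k.$$
The oracle finds $a_c$, and $a_c\le k+1$. Put $f_c=\sigma_c\,a_c\,0^\infty$ and go to the next step. By (2),
$$\{f_{\langle v,k\rangle}\}\notin I'_{\varphi^l}(T)\quad\text{for all }l\le k. \tag{3}$$

After a failure, stop the construction for this pair $x,u$. Let $G=\{g\}$ if a failure occurs and $G=\emptyset$ otherwise. Let $C$ be the set of steps carried out with a commitment, and put
$$U_{x,u}=G\cup\{f_c\mid c\in C\}.$$
This class is labelled and is contained in $Z\cup G$.

Finally we select infinite sets $K_v$. For Types 1 and 2 let $K_v=\mathbb N$. For Type 3 let
$$\rho_v=\limsup_{k\to\infty}r_{\langle v,k\rangle},\qquad K_v=\{k\mid r_{\langle v,k\rangle}=\rho_v\}.$$
The ranks are bounded by $n+1$, so $K_v$ is infinite. The predicate $\rho_v\ge j$ is $\Pi_2$, so $K_v$ is recursive in $\emptyset''$, uniformly in $x,u,v$. Now define
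$$\mathcal R_{b_v}=G\cup\{f_{\langle v,k\rangle}\mid\langle v,k\rangle\in C,\ k\in K_v,\ \neg Q(x,u,v,k)\}. \tag{4}$$
Since $\neg Q$ is $\Sigma_3$, programs for these functions can be enumerated with oracle $\emptyset''$, uniformly in $x,u,v$ and a program for $d$. So Lemma 3.4 applies. It remains to verify three claims.

**Claim 1** $U_{x,u}\in I'$, and $\mathcal R_{b_v}\in I$ for all $v$.

**Claim 2** If $x\in P$, then $B_x\in\mathrm{suit}(I,I')$.

**Claim 3** If $x\notin P$, then $B_x\notin\mathrm{suit}(I,I')$.

*Proof of Claim 1:* The strategies required here need not be found effectively. In particular, if $G=\{g\}$, a strategy may recognize $g$ by its first value and return a fixed program for it. So where strategies are described below, we only treat the functions $f_c$.

For Type 1, statement (1) gives $U_{x,u}\in\text{CONS-TOTAL}\subseteq I\subseteq I'$.

For Type 2, statement (1) gives $U_{x,u}\in I'$. Furthermore, for $c\in C$ the segment $\sigma_c$ can be found from $c$ without an oracle. A strategy can thus compute $\sigma_c$ from the first value, wait for the value $a$ following $\sigma_c$, and return a program for $\sigma_ca0^\infty$. Hence $U_{x,u}\in\mathrm{EX}_0$.

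For Type 3, simulate $T$ on the input. Whenever the rank increases at a segment $\sigma$ (the first numerical output counts as an increase), read one more value $a$ and conjecture $\sigma a0^\infty$. This produces at most $n+1$ conjectures. On $f_c$ the last increase happens at $\sigma_c$, so the last conjecture is correct. Hence $U_{x,u}\in\mathrm{EX}_n$.

All $f_c\in\mathcal R_{b_v}$ have $r_c=\rho_v$. For this core we may therefore suppress all conjectures except the one belonging to rank $\rho_v$. Hence $\mathcal R_{b_v}\in\mathrm{EX}_0\subseteq I$.

*qed Claim 1*

*Proof of Claim 2:* By monotonicity in $u$ there is a $u_0$ such that $\forall v\,\exists k\,Q(x,u,v,k)$ holds for all $u\ge u_0$. By monotonicity in $k$ and (4), all cores $\mathcal R_{d(\langle x,u,v\rangle)}$ with $u\ge u_0$ are finite. For each of the finitely many $u<u_0$ fix an $I'$-strategy for $U_{x,u}$, using Claim 1.

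Given $b\in B_x$, a uniform strategy computes $u$ and $v$ with $b=d(\langle x,u,v\rangle)$. If $u<u_0$, it runs the strategy fixed for $U_{x,u}$, which succeeds because $\mathcal R_b\subseteq U_{x,u}$. If $u\ge u_0$, it returns the first value of its input, which succeeds by Lemma 3.3.

*qed Claim 2*

*Proof of Claim 3:* Consider any uniform strategy $S^u$ and the construction for $x,u$.

1st case: some step $\langle v,k\rangle$ reports failure with $g$. Then $g\in\mathcal R_{b_v}$, and $S^u_{b_v}$ agrees with $T$ on the initial segments of $g$. So $S^u_{b_v}$ fails in every hypothesis space.

2nd case: $C=\mathbb N$. As $x\notin P$, there is a $v$ with $\neg Q(x,u,v,k)$ for all $k$. Let $\varphi^l$ be any hypothesis space, and choose $k\in K_v$ with $k\ge l$. By (4) we have $f_{\langle v,k\rangle}\in\mathcal R_{b_v}$. By (3) the strategy $S^u_{b_v}$ does not $I'$-identify this function with respect to $\varphi^l$.

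In both cases $S^u$ does not witness suitability of $B_x$.

*qed Claim 3*

*qed Theorem 5.1*

**Corollary 5.2** *For every hard pair, $\mathrm{Suit}(I,I')$ is $\Sigma_6$-complete. Moreover, no $\Pi_6$ set agrees with it on all those $e$ for which $W_e$ describes only labelled cores belonging to $I$.*

**Proof:** Completeness follows from Lemma 3.2 and Theorem 5.1. By Theorem 5.1, a $\Pi_6$ set as described would yield $\Sigma_6\subseteq\Pi_6$.

*qed Corollary 5.2*

This limits the possible improvements of Theorems 5.10 and 5.11 in [Zi00]. Consider characterizations of the form "there are programs such that every $b\in B$ satisfies a certain $\Pi_4$ condition". Those for acceptable hypothesis spaces in Section 6.2 of [Zi00] have this form, and so does separability. On r.e. sets they define $\Sigma_5$ properties. Hence no hard pair admits such a characterization, even under the assumption that all cores belong to $I$. This includes all pairs left open in [Zi00] except $(\mathrm{EX}_0,\mathrm{TOTAL})$.

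**Corollary 5.3** *For an admissible pair, pairwise suitability coincides with suitability if and only if the pair is not hard.*

**Proof:** Suitability always implies pairwise suitability. For $I'\in\{\mathrm{BC},\mathrm{BC}^*\}$ the converse follows from Theorem 2.1. For mild pairs, pairwise suitability implies separability, and Corollary 4.2 applies. For a hard pair take $P=\emptyset$ in Theorem 5.1. Then $B_0$ is not suitable, but it is pairwise suitable by Lemma 3.3.

*qed Corollary 5.3*

The same sets $B_0$ show the limits of Theorem 4.1. Even for labelled cores in $\mathrm{EX}_0$, its conclusion cannot be strengthened to consistency (Type 2) or to any fixed mind change bound (Type 3). Its assumption on mind changes cannot be replaced by membership in CONS-TOTAL (Type 1).

# 6 Lower Bounds Obtained from Single Cores

For the remaining pairs, hardness comes from the demand that each core belong to $I$. We use the classical diagonalization against BC-strategies (see [Ba74, CS83] and Theorem 6.1 in [Zi00]), with one modification: an r.e. set may forbid arguments for diagonalization.

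**Lemma 6.1** *With every strategy $T$, numbering $\psi\in\mathcal P^2$, r.e. set $W$ and segment $\beta$ one can associate a function $f\in\mathcal R$ with $\beta\sqsubseteq f$ and a numbering $\eta\in\mathcal P^2$ such that the following hold.*

1. *From $\beta$ and indices of $T,\psi,W$ one can compute an index of $\eta$. With oracle $\emptyset''$ one can also compute a program for $f$ and decide whether $f\in Z$.*
2. *If $W$ is cofinite or $f\notin Z$, then $\eta_{f[n]}=f$ for almost all $n$.*
3. *If $W$ is coinfinite or $f\notin Z$, then $\{f\}\notin\mathrm{BC}_\psi(T)$.*

**Proof:** Let $W^{[s]}$ be the part of $W$ enumerated within $s$ steps. Put $\beta_0=\beta$ and write $f_s=\beta_s0^\infty$.

At stage $s$ look for the least $n$ such that $|\beta_s|\le n\le s$, $n\notin W^{[s]}$, and the computation of $\psi_{T(f_s[n-1])}(n)$ returns 0 within $s$ steps. If there is one, *act at $n$* by setting $\beta_{s+1}=f_s[n-1]\,1$. Otherwise set $\beta_{s+1}=\beta_s$. Let $f$ be the pointwise limit of the $f_s$.

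If there are infinitely many actions, then $f=\bigcup_s\beta_s$ is recursive and does not belong to $Z$. Otherwise $f=f_s\in Z$ for large $s$. The oracle decides which case holds and finds a program in either case.

For a segment $\alpha$, let $\eta_\alpha$ agree with $\alpha$ below $|\alpha|$. For $y\ge|\alpha|$ search for a stage $s$ with
$$\alpha\sqsubseteq f_s\quad\text{and}\quad\{|\alpha|,\dots,y\}\subseteq W^{[s]}\cup\{0,\dots,|\beta_s|-1\}, \tag{5}$$
and put $\eta_\alpha(y)=f_s(y)$ for the first such $s$. This establishes assertion 1.

For assertion 2 let $\alpha\sqsubseteq f$. We first show that (5) implies $f_s(y)=f(y)$. This is clear if no action takes place at a stage $\ge s$. Otherwise let the first such action be at $n$. Then $n$ is the least argument on which $f$ and $f_s$ differ. Both functions extend $\alpha$, so $n\ge|\alpha|$. Also $n\ge|\beta_s|$ and $n\notin W^{[s]}$. Thus (5) forces $n>y$, as required.

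If $f\notin Z$, then $|\beta_s|$ tends to infinity, so the search succeeds for all $y$. It also succeeds for all $y$ if $W$ contains every number $\ge|\alpha|$. Assertion 2 follows.

For assertion 3, note that an action at $n$ makes the hypothesis $T(f[n-1])$ wrong. This settles the case $f\notin Z$. Now let $f\in Z$ and let $W$ be coinfinite. For every $n\notin W$ at least as large as the final value of $|\beta_s|$, the computation of $\psi_{T(f[n-1])}(n)$ does not return $0=f(n)$, since otherwise there would be another action. So infinitely many hypotheses are undefined or wrong.

*qed Lemma 6.1*

We now construct cores whose successful strategies reveal witnesses for a given predicate.

**Proposition 6.2** *Let $Q(x,u)$ be a monotone $\Pi_4$ predicate. There is a strictly increasing $d\in\mathcal R$ such that for all $x,i,l$:*

1. *If $\mathcal R_{d(x)}\in\mathrm{BC}_{\varphi^l}(T^i)$, then $Q(x,\langle i,l\rangle)$.*
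2. *If $\exists u\,Q(x,u)$, then $\mathcal R_{d(x)}\in\mathrm{BC}$.*

*If $Q$ is even $\Pi_3$, then $d$ can be chosen such that the cores in assertion 2 are finite and labelled.*

**Proof:** First let $Q\in\Pi_3$. For $u=\langle i,l\rangle$ let $g_u$ be the function given by Lemma 6.1 for $T^i$, $\varphi^l$, $W=\emptyset$ and $\beta=(u)$. Lemma 3.4 provides $d$ with
$$\mathcal R_{d(x)}=\{g_u\mid\neg Q(x,u)\}.$$
Assertion 1 holds by the choice of $g_u$. The core is labelled, and by monotonicity it is finite if $\exists u\,Q(x,u)$.

Now let $Q\in\Pi_4$. There are uniformly r.e. sets $V_{x,u,v}$ with
$$Q(x,u)\iff\forall v\ [V_{x,u,v}\text{ is cofinite}].$$
For $u=\langle i,l\rangle$ apply Lemma 6.1 to $T^i$, $\varphi^l$, $V_{x,u,v}$ and $\beta=(u,v)$, obtaining $f_{x,u,v}$ and $\eta^{x,u,v}$. Put
$$F_{x,u}=\{f_{x,u,v}\mid f_{x,u,v'}\in Z\text{ for all }v'<v\}.$$
At most one member of $F_{x,u}$ lies outside $Z$. Lemma 3.4 provides $d$ with $\mathcal R_{d(x)}=\bigcup_uF_{x,u}$.

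Assume $\neg Q(x,u)$ for $u=\langle i,l\rangle$. Either $F_{x,u}$ has a member outside $Z$, or it contains all $f_{x,u,v}$, including one for which $V_{x,u,v}$ is coinfinite. In both cases Lemma 6.1 gives $F_{x,u}\notin\mathrm{BC}_{\varphi^l}(T^i)$. This proves assertion 1.

Assume $Q(x,u_0)$. The class $\bigcup_{u<u_0}F_{x,u}$ has only finitely many members outside $Z$, so it is learnable by (1). Use a strategy for it on inputs $f$ with $f(0)<u_0$. If $f(0)=u\ge u_0$, then on $f[n]$ with $n\ge1$ conjecture $\eta^{x,u,f(1)}_{f[n]}$; the first conjecture is arbitrary. Since all $V_{x,u,v}$ with $u\ge u_0$ are cofinite, almost all these conjectures are correct for $f\in F_{x,u}$. Translating all hypotheses into $\tau$-indices gives a BC-strategy for $\mathcal R_{d(x)}$.

*qed Proposition 6.2*

Together with Lemma 3.2 this shows that $\{b\mid\mathcal R_b\in I\}$ is $\Sigma_4$-complete for $I\subseteq\mathrm{EX}$ and $\Sigma_5$-complete for $I=\mathrm{BC}$. For EX and BC these are counterparts, for recursive cores, of Beros' results on languages.

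**Proof of Theorem 3.1:** The hard pairs are covered by Corollary 5.2, and the pair $(\mathrm{BC}^*,\mathrm{BC}^*)$ by Theorem 2.1. The remaining upper bounds follow from Corollary 4.2, Theorem 2.1 and Lemma 3.2.

For the lower bounds let $P\in\Pi_5$ if $I\subseteq\mathrm{EX}$, and let $P\in\Pi_6$ if $I=\mathrm{BC}$. Write
$$x\in P\iff\forall y\,\exists u\ Q(\langle x,y\rangle,u)$$
with a monotone $Q$ in $\Pi_3$ or $\Pi_4$, respectively. Take the corresponding $d$ from Proposition 6.2 and put $B_x=\{d(\langle x,y\rangle)\mid y\in\mathbb N\}$.

If $x\notin P$, some described core is not in BC and hence not in $I$. So $B_x$ is not suitable. If $x\in P$, then $B_x$ is suitable, by Lemma 3.3 in the case $I\subseteq\mathrm{EX}$ and by Theorem 2.1 in the case $I=\mathrm{BC}$.

*qed Theorem 3.1*

# 7 The Complexity of Interpretation Functions

To use the hypotheses of a uniform strategy one has to know the hypothesis space. Section 3.1.2 of [Zi00] models this knowledge by an interpretation function, which need not be computable. We ask how much computational power such a function can require. Only total interpretation functions are considered, and the strategy itself has no oracle.

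**Definition 7.1 (Serving a Description Set)** *A total function $h:\mathbb N\to\mathbb N$ serves $B$ for $I'$ if there is an $S\in\mathcal P^2$ with $\mathcal R_b\in I'_{\varphi^{h(b)}}(S_b)$ for all $b\in B$.*

For $I'=\mathrm{BC}^*$ a constant function serves every set, because $\mathcal R\in\mathrm{BC}^*$. The next theorem covers all other cases.

**Theorem 7.1** *Let $(I,I')$ be admissible with $I'\ne\mathrm{BC}^*$. Put $q=5$ if $I=\mathrm{BC}$, and $q=4$ otherwise. For every $A\subseteq\mathbb N$:*

1. *Every $B\in\mathrm{suit}(I,I')$ is served for $I'$ by some total $A$-recursive function if and only if $\emptyset^{(q)}\le_TA$.*
2. *Every recursive $B\in\mathrm{suit}(I,I')$ is served for $I'$ by some total $A$-recursive function if and only if $\emptyset^{(q-1)}\le_TA$.*

**Proof:** *Sufficiency:* Let $B$ be suitable. If $I'\subseteq\mathrm{EX}$, fix a strategy $S$ witnessing this. For $b\in B$ it suffices to find $l$ with $\mathcal R_b\in I'_{\varphi^l}(S_b)$ and to put $h(b)=l$.

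If $I'=\mathrm{BC}$, use $S(b,\alpha)=\alpha$, as in Theorem 5.3 of [Zi00]. Let $J=\mathrm{EX}$ if $q=4$, and $J=\mathrm{BC}$ if $q=5$. Now it suffices to find $i,l$ with $\mathcal R_b\in J_{\varphi^l}(T^i)$ and to let $h(b)$ be an index of the numbering $\alpha\mapsto\varphi^l_{T^i(\alpha)}$.

In each case we need a witness for a $\Pi_{q-1}$ predicate, by Lemma 3.2. The oracle $\emptyset^{(q-1)}$ finds one if one exists. The oracle $\emptyset^{(q)}$ can first decide whether one exists, and we put $h(b)=0$ if not. For recursive $B$ we test $b\in B$ instead.

*Necessity:* Let $Q$ be a monotone $\Pi_{q-1}$ predicate, and take the corresponding $d$ from Proposition 6.2. The set
$$B_Q=\{d(x)\mid\exists u\,Q(x,u)\}$$
is suitable, by Lemma 3.3 for $q=4$ and by Theorem 2.1 for $q=5$. It is recursive if $\forall x\,\exists u\,Q(x,u)$.

Suppose that $h\le_TA$ serves $B_Q$ by means of $S$. Compute an index $i(x)$ of the strategy $S_{d(x)}$, with "?" replaced by 0, and put $w(x)=\langle i(x),h(d(x))\rangle$. Success according to $I'$ implies success according to BC. So $w$ is a total $A$-recursive function with
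$$\exists u\,Q(x,u)\iff Q(x,w(x)). \tag{6}$$

For $j=0,\dots,q-2$ fix an enumeration of $\emptyset^{(j+1)}$ relative to $\emptyset^{(j)}$. Let $Q_j(x,u)$ say that $x$ is never enumerated or is enumerated within $u$ steps. This predicate is monotone and $\Pi_{j+1}$, and it has a witness for every $x$. Thus $B_{Q_j}$ is recursive, and under the assumption of either assertion $A$ computes a bound on the enumeration times. Consequently $\emptyset^{(j)}\le_TA$ implies $\emptyset^{(j+1)}\le_TA$. Induction gives $\emptyset^{(q-1)}\le_TA$, which proves assertion 2.

For assertion 1 choose in addition a monotone $Q\in\Pi_{q-1}$ with $x\in\emptyset^{(q)}\iff\exists u\,Q(x,u)$. We already know that $A$ decides $Q$. By (6) it decides $\emptyset^{(q)}$.

*qed Theorem 7.1*
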